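# The Entanglement-Assisted Latency of One Covert Bit over Thermal-Loss Bosonic Channels: Exact Asymptotics and the Cost of Silence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, how many uses of a thermal-loss channel are needed to deliver one covert active-or-idle decision with error $\epsilon\downarrow0$. All input states, receivers, and pre-shared entanglement are allowed. The innocent input is vacuum, block boundaries are known, there is no feedback, and Willie observes the lost light. For transmissivity $\eta$ and background $\bar n_B>0$, put $\mu=\eta/[(1-\eta)(1+\bar n_B)]$. If the idle and active messages have fixed relative-entropy budgets $\delta_0,\delta_1>0$, the minimum length is asymptotic to $c_W\mu^{-2}(\delta_0^{1/4}+\delta_1^{1/4})^{-4}\log^2(1/\epsilon)$, where $c_W$ is Willie's quadratic cost coefficient. At $\delta_0=0$, $\mu$ is replaced by the smaller number $\log(1+\mu)$, so exact silence carries a discontinuous penalty. The converse is a sharp energy–fidelity inequality, valid for any number of modes. Achievability uses entanglement to convert the noisy channel into a pure-loss channel without spending extra photons. We also obtain the first-order payload of causal transmission at one bit per block. For positive budgets, entanglement shortens the latency of the best unassisted code by a factor tending to 16 as the background grows.

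**Index Terms:** Bosonic channels, covert communication, entanglement assistance, error exponents, latency.

## I. Introduction

A covert transmitter must be understood by Bob without being noticed by Willie. Over $n$ uses of a thermal-loss channel she can send on the order of $\sqrt n$ bits [2], [3], or $\sqrt n\log n$ bits with pre-shared entanglement [4]. Qian and Qian [1] considered how long a single decision takes. For Gaussian displacement modulation and a fixed Gaussian receiver, they showed that telling an active block from an idle one with error $\epsilon$ takes $\Theta(\log^2(1/\epsilon))$ uses. Their converse does not cover other inputs or receivers.

Their idle block is silent, although covertness requires only that it be hard to detect. We therefore give the idle message its own budget $\delta_0\ge0$, alongside the active budget $\delta_1>0$. What is the shortest block that quantum mechanics permits, and does it matter whether the idle block is exactly silent?

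With vacuum as the innocent input and unlimited pre-shared entanglement, the answer is

$$
L^*(\epsilon;\delta_0,\delta_1)\sim\frac{c_W}{\Gamma^2}\log^2\frac1\epsilon,
\qquad
\Gamma:=\begin{cases}\mu\,(\delta_0^{1/4}+\delta_1^{1/4})^2,&\delta_0>0,\\[2pt] \log(1+\mu)\,\sqrt{\delta_1},&\delta_0=0.\end{cases}
\tag{1}
$$

Any fixed positive idle budget thus divides the asymptotic latency by at least $[\mu/\log(1+\mu)]^2$. No such jump occurs for unassisted coherent-state signaling.

The converse must handle two unrelated multimode states, each entangled with Bob and constrained only in mean energy. We continue the loss channel to complex parameters, so that a vertical line records the output fidelity and a boundary derivative records the input energy. The three-lines theorem then compares the two. For achievability, each transmitted photon is spread over many modes and entangled with Bob. The spreading hides it from Willie and lets Bob reject thermal photons. An embezzling state preserves its coherence with the vacuum, which allows squeezed light to pass through the link.

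The closest earlier results concern quantum illumination. Nair and Gu [5] proved that target detection has exponent at most $\log(1+\mu)$ per photon. Pannu, Helmy, and El Gamal [6] attained it with high-dimensional Bell states; see also [7]. The silent line of (1) is the covert version of those results, and its exponent is theirs. Shi, Zhang, and Zhuang [8] used heterodyne detection to turn weak two-mode squeezing into a coherent state at the receiver. Under binary phase modulation, that coherent state has exponent $4\mu/(1+\mu)$ per photon. We show that the optimum is $4\mu$. This number also appears in a low-brightness Fisher-information bound for phase estimation [8], [9], which concerns infinitesimal phase shifts rather than arbitrary pairs of codewords.

Three ingredients have precedents elsewhere. Complex interpolation has been used to invert classical erasure noise [10], [11]. Our embezzling state is adapted from Leung, Toner, and Watrous [12]. Displacing half of a squeezed pair is continuous-variable dense coding [13], and undoing the squeezing after loss appears in [14].

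The contributions are as follows. Theorem 1 is the energy–fidelity inequality. Theorem 2 gives the pure-loss simulation and its covertness cost. Theorem 3 and Corollary 1 establish (1). Theorem 4 gives the payload of causal one-bit-per-block transmission, and Proposition 1 bounds what is possible without entanglement.

All latency statements are first-order limits with fixed channel parameters and budgets. We assume a known onset, no feedback, and ideal quantum memories. As in [1], Willie holds no purification of the environment.

Section II defines the model. Sections III and IV prove the one-block converse and achievability. Section V treats many blocks, Section VI treats unassisted codes, Section VII evaluates the constants, and Section VIII concludes. Two longer proofs are in the appendices.

## II. Operational Model

### A. Thermal-loss channel

Logarithms are natural, and Hilbert spaces are separable. We write $\tau_x$ for the thermal state of mean $x$, $\hat n$ for total photon number, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$.

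Each use mixes Alice's mode with $\tau_{\bar n_B}$, $\bar n_B>0$, at transmissivity $\eta\in(0,1)$. The two output ports define Bob's channel $\mathcal N_B$ and Willie's channel $\mathcal N_W$. Put $\bar n_W=\eta\bar n_B$ and $a_W=1-\eta$. Then

$$
\mathcal N_W(\tau_E)=\tau_{\bar n_W+a_WE}.
\tag{2}
$$

By [1, Lemma 1], $g(E):=D(\tau_{\bar n_W+a_WE}\|\tau_{\bar n_W})$ is an increasing bijection of $[0,\infty)$, and for fixed $\delta$,

$$
Lg^{-1}(\delta/L)=\sqrt{\delta L/c_W}+O(1),
\qquad c_W=\frac{a_W^2}{2\bar n_W(\bar n_W+1)}.
\tag{3}
$$

On Bob's side, define

$$
\bar n_0=(1-\eta)\bar n_B,\qquad
\kappa=\frac{\eta}{1+\bar n_0},\qquad
\mu=\frac{\kappa}{1-\kappa}=\frac{\eta}{(1-\eta)(1+\bar n_B)}.
$$

Let $\mathcal L_t$ denote pure loss of transmissivity $t$ on every transmitted mode. We use two standard facts.

- The channel $\mathcal N_B$ is $\mathcal L_\kappa$ followed by a quantum-limited amplifier of gain $1+\bar n_0$ [15].
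- This amplifier only rescales heterodyne outcomes. Heterodyning after $\mathcal N_B$ is therefore equivalent to heterodyning after $\mathcal L_\kappa$.

### B. One-block codes

Alice and Bob share an arbitrary quantum state, possibly together with a classical random variable. Neither is available to Willie. Given $x\in\{0,1\}$, Alice applies a channel to her share and emits $L$ modes $A$. Bob measures the received modes jointly with his share $R$.

Let $\rho_x$ be the state of $RA$ and $E_x=\operatorname{Tr}\rho_x\hat n$ its total transmitted energy. Since Alice acts locally,

$$
\operatorname{Tr}_A\rho_0=\operatorname{Tr}_A\rho_1.
\tag{4}
$$

The code has budgets $(\delta_0,\delta_1)$ if Willie's states satisfy

$$
D(\rho_{W|x}\|\tau_{\bar n_W}^{\otimes L})\le\delta_x,\qquad x=0,1.
$$

Let $\alpha$ and $\beta$ be the false-alarm and miss probabilities. The latency $L^*(\epsilon;\delta_0,\delta_1)$ is the least $L$ admitting such a code with $\alpha,\beta\le\epsilon$.

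## III. One-Block Energy–Fidelity Frontier

We first convert covertness into an energy bound, and then energy into an error bound.

### A. Energy allowed by Willie

The following bound is standard; see [3].

**Lemma 1 (Energy budget).** *Every $L$-mode input with $D(\rho_W\|\tau_{\bar n_W}^{\otimes L})\le\delta$ has mean photon number $E\le Lg^{-1}(\delta/L)$.*

*Proof.* Willie's total photon count has mean $L\bar n_W+a_WE$. Data processing and the Donsker–Varadhan inequality give

$$
\delta\ge s(L\bar n_W+a_WE)+L\log[1-\bar n_W(e^s-1)]
$$

for $0<s<\log(1+1/\bar n_W)$. Hence $E$ is finite. The supremum of the right side over $s$ is $Lg(E/L)$. ∎

### B. Loss with complex parameters

For $f\in\mathbb C^L$, let $\varphi(f)=\exp(\sum_jf_j\hat a_j^\dagger)|\mathrm{vac}\rangle$, so that $\langle\varphi(f'),\varphi(f)\rangle=e^{\langle f',f\rangle}$. For $|p|^2+|q|^2\le1$, define

$$
V_{p,q}\,\varphi(f)=\varphi(pf)\otimes\varphi(qf).
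$$

This map preserves total photon number. On the $j$-photon subspace it is polynomial in $(p,q)$ and equals $(|p|^2+|q|^2)^{j/2}$ times an isometry. It is therefore a contraction.

Call $(p_0,p_1,v)\in\mathbb C^3$ *admissible* if

$$
|p_0|,|p_1|\le1,\qquad |v|^2\le(1-|p_0|^2)(1-|p_1|^2).
$$

In that case we can write $v=q_0q_1$ with $|p_x|^2+|q_x|^2\le1$. Tracing out the second factor, set

$$
\Phi_{p_0,p_1,v}(X)=\operatorname{Tr}_2\big[V_{p_0,q_0}XV_{\bar p_1,\bar q_1}^\dagger\big].
$$

This map contracts the trace norm, also in the presence of a spectator system. It is determined by

$$
|\varphi(f)\rangle\langle\varphi(f')|\longmapsto
e^{v\langle f',f\rangle}\,|\varphi(p_0f)\rangle\langle\varphi(\bar p_1f')|,
\tag{5}
$$

because these operators span a dense subspace of the trace class. In particular, $\mathcal L_t=\Phi_{\sqrt t,\sqrt t,1-t}$.

**Lemma 2 (Analytic family dominated by loss).** *Let $\lambda_0,\lambda_1>0$ satisfy $\lambda_0\lambda_1=1$, and put $b_x=(1+\lambda_x)/2$. For $\operatorname{Re}\zeta\ge0$, define*

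$$
p_x=\frac1{1+b_x\zeta},\qquad q_x=1-p_x,\qquad \Phi_\zeta=\Phi_{p_0,p_1,q_0q_1}.
$$

*Then, for every trace-class $X$ on the modes and a spectator system,*

$$
\|\Phi_\zeta(X)\|_1\le\|\mathcal L_{1/(1+\operatorname{Re}\zeta)}(X)\|_1.
$$

*Proof.* The map is well defined because $|p_x|^2+|q_x|^2=(1+b_x^2|\zeta|^2)/|1+b_x\zeta|^2\le1$. Put $s=\operatorname{Re}\zeta$, $t=1/(1+s)$, and

$$
\tilde p_x=p_x/\sqrt t,\qquad \tilde v=(1+s)q_0q_1-s.
$$

Direct expansion gives

$$
1-|\tilde p_x|^2=|p_x|^2\big(\lambda_xs+b_x^2|\zeta|^2\big)\ge0.
$$

Using $q_x=b_x\zeta p_x$, $b_0+b_1=2b_0b_1$, and $\zeta-2s=-\bar\zeta$, we also obtain

$$
\tilde v=p_0p_1\big[b_0b_1\zeta(\zeta-2s)-s\big]=-p_0p_1\big(s+b_0b_1|\zeta|^2\big).
$$

By Cauchy–Schwarz,

$$
\big(s+b_0b_1|\zeta|^2\big)^2\le\big(\lambda_0s+b_0^2|\zeta|^2\big)\big(\lambda_1s+b_1^2|\zeta|^2\big).
$$

Thus $(\tilde p_0,\tilde p_1,\tilde v)$ is admissible. Since $1-t+t\tilde v=q_0q_1$, (5) shows that $\Phi_\zeta=\Phi_{\tilde p_0,\tilde p_1,\tilde v}\circ\mathcal L_t$. The outer map is a contraction. ∎

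### C. A converse for all states and receivers

**Theorem 1 (Energy–fidelity inequality).** *Let $L\ge1$, and let $\rho_0,\rho_1$ satisfy (4) with $E_0,E_1<\infty$. Bob's states $\omega_x=(\mathrm{id}_R\otimes\mathcal N_B^{\otimes L})(\rho_x)$ obey*

$$
F(\omega_0,\omega_1)^2\ge\exp\!\Big[-\mu\big(\sqrt{E_0}+\sqrt{E_1}\big)^2\Big].
\tag{6}
$$

*If $E_0=0$, the stronger Nair–Gu bound $F(\omega_0,\omega_1)^2\ge(1+\mu)^{-E_1}$ holds.*

*Proof.* The amplifier cannot decrease fidelity, so it suffices to bound $F_*:=F(\mathcal L_\kappa(\rho_0),\mathcal L_\kappa(\rho_1))$.

Purify $\rho_x$ to $\psi_x$ on $RAA'$. By (4), there is a partial isometry $U$ on $AA'$ with $U\psi_0=\psi_1$ and $U^\dagger\psi_1=\psi_0$. Let $X=\operatorname{Tr}_R|\psi_0\rangle\langle\psi_1|$. The complement of $\mathcal L_\kappa$ is $\mathcal L_{1-\kappa}$, and $1-\kappa=1/(1+\mu)$. Uhlmann's theorem therefore gives

$$
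F_*=\|\mathcal L_{1/(1+\mu)}(X)\|_1.
\tag{7}
$$

With the notation of Lemma 2, consider

$$
h(\zeta)=\operatorname{Tr}[U\Phi_\zeta(X)]
=\big\langle V_{\bar p_1,\bar q_1}\psi_1,\;UV_{p_0,q_0}\psi_0\big\rangle.
$$

Truncating the photon numbers of $\psi_0$ and $\psi_1$ approximates $h$, uniformly on $\operatorname{Re}\zeta\ge0$, by polynomials in $p_0,p_1$. Hence $h$ is continuous there and holomorphic in the interior. We have $|h|\le1$ throughout. Lemma 2 and (7) give $|h|\le F_*$ on $\operatorname{Re}\zeta=\mu$. Hadamard's three-lines theorem yields

$$
|h(s)|\le F_*^{\,s/\mu},\qquad 0<s\le\mu.
\tag{8}
$$

We next bound $h(s)$ from below as $s\downarrow0$. Write

$$
V_{p_x,q_x}\psi_x=(p_x^{\hat n}\psi_x)\otimes|\mathrm{vac}\rangle+\phi_x,
$$

where $\phi_x$ is orthogonal to the vacuum of the second factor. Then

$$
\|\phi_x\|^2=\big\langle\psi_x,[(p_x^2+q_x^2)^{\hat n}-p_x^{2\hat n}]\psi_x\big\rangle\le q_x^2E_x=O(s^2).
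$$

Put $d_x=(1-p_x^{\hat n})\psi_x$. Since $U$ does not act on the second factor,

$$
h(s)=1-\langle\psi_0,d_0\rangle-\langle d_1,\psi_1\rangle+\langle d_1,Ud_0\rangle+O(s^2).
$$

The inequality $0\le1-p_x^j\le jb_xs$ gives $\langle\psi_x,d_x\rangle\le b_xE_xs$. It also gives

$$
\|d_x\|^2/s\le b_x\langle\psi_x,\hat n(1-p_x^{\hat n})\psi_x\rangle,
$$

which tends to zero by dominated convergence. Thus

$$
\operatorname{Re}h(s)\ge1-(b_0E_0+b_1E_1)s-o(s).
$$

Comparison with (8) shows that $F_*>0$ and

$$
-2\log F_*\le\mu\big(E_0+E_1+\lambda_0E_0+\lambda_0^{-1}E_1\big).
$$

Taking the infimum over $\lambda_0>0$ proves (6).

If $E_0=0$, then $\psi_0$ is vacuum on $A$. With $t=1/(1+\mu)$, (7) and Jensen's inequality give

$$
F_*\ge|\operatorname{Tr}U\mathcal L_t(X)|=\langle\psi_1,t^{\hat n/2}\psi_1\rangle\ge t^{E_1/2}.\qquad∎
$$

Monotonicity of fidelity under Bob's measurement gives $F\le\sqrt\alpha+\sqrt\beta$. Consequently, every code satisfies

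$$
\alpha+\beta\ge\tfrac12e^{-\mu(\sqrt{E_0}+\sqrt{E_1})^2},
\qquad\text{and}\qquad
\alpha+\beta\ge\tfrac12(1+\mu)^{-E_1}\ \text{ if }E_0=0.
\tag{9}
$$

Both right sides are convex in the energies. Conditioning and averaging therefore extend (9) to codes that also use continuous shared randomness.

## IV. Achievability: Channel Simulation and Detection

The converse discarded the amplifier. We now show that this loses nothing when entanglement and many modes are available.

### A. Covert simulation of pure loss

**Theorem 2 (Photon-preserving simulation).** *For integers $k,m\ge1$, there is an entanglement-assisted protocol with $km$ uses of $\mathcal N_B$ that implements a single-mode channel $\mathcal S_{k,m}$ with the following properties.*

1. *For every fixed state $\rho$ of the input mode and a reference,*
$$
\lim_{k\to\infty}\limsup_{m\to\infty}\|\mathcal S_{k,m}(\rho)-\mathcal L_\kappa(\rho)\|_1=0.
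$$
2. *If the input has mean photon number at most $E$, the transmitted light has total mean photon number at most $E$. In particular, vacuum is sent as vacuum.*
3. *For such an input and fixed $k$,*
$$
D(\rho_W\|\tau_{\bar n_W}^{\otimes km})\le\frac{c_WE^2}{km}+O_k(m^{-3/2}).
\tag{10}
$$

*Proof sketch.* Alice divides her mode into $k$ weak modes and treats each as a vacuum–one-photon qubit. If a photon is present, she emits it in one of $m$ modes, with the mode label maximally entangled with Bob. Bob heterodynes the $m$ outputs and coherently tests whether his stored label matches the outcome. The labels come from a queue of uncertain length, so removing one leaves almost no record. Appendix A gives the complete proof. ∎

### B. A one-sided test over pure loss

**Lemma 3 (Elementary test).** *Fix $\delta_0\ge0$, $\delta_1>0$, and $\gamma\in(0,1)$. There are $E_*>0$ and a code for one use of $\mathcal L_\kappa$ with energies $E_*\sqrt{\delta_x}$, zero false-alarm probability, and miss probability $e^{-\Xi}$, where $(1-\gamma)E_*\Gamma\le\Xi<\infty$.*

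*Proof.* For $\delta_0=0$, send vacuum or one photon and count photons. Then $E_*=\delta_1^{-1/2}$ and $\Xi=-\log(1-\kappa)=E_*\Gamma$.

For $\delta_0>0$, share the state $\sqrt{1-\theta^2}\sum_j\theta^j|j,j\rangle$ between Alice's mode $\hat a$ and Bob's mode $\hat c$. It is annihilated by $\hat a-\theta\hat c^\dagger$ and has $n_\theta=\theta^2/(1-\theta^2)$ photons per side. Alice displaces her mode by

$$
w_x=(-1)^x\sqrt{E_*\sqrt{\delta_x}-n_\theta}.
$$

Bob receives $\hat b=\sqrt\kappa\,\hat a+\sqrt{1-\kappa}\,\hat a_{\rm env}$, with the environment in vacuum. A two-mode squeezer gives him the canonical mode

$$
\hat d=\frac{\hat b-\sqrt\kappa\,\theta\,\hat c^\dagger}{\sqrt{1-\kappa\theta^2}}.
$$

The global state is an eigenvector of $\hat d$ with eigenvalue $\sqrt{\mu_\theta}\,w_x$, where $\mu_\theta=\kappa/(1-\kappa\theta^2)$. This mode is therefore in a pure coherent state.

Bob measures the projector onto the coherent state belonging to $x=0$. He has no false alarms, and $\Xi=\mu_\theta(w_0-w_1)^2$. As $E_*\to\infty$, $\Xi/E_*\to(\mu_\theta/\mu)\Gamma$. It remains to choose $\theta$ close to one and then $E_*$ large. ∎

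### C. Matching latency

The next theorem includes a scale factor $\sigma$, so that it also applies when many blocks share one budget.

**Theorem 3 (One-block achievability).** *Fix $\delta_0\ge0$, $\delta_1>0$, and $\gamma\in(0,1)$. There is a constant $C$ such that, whenever $0<\sigma\le1$ and $\sigma L\ge C$, some length-$L$ code has budgets $(\sigma\delta_0,\sigma\delta_1)$ and*

$$
\alpha+\beta\le\exp\!\big[-(1-\gamma)\Gamma\sqrt{\sigma L/c_W}\big].
$$

*Proof.* Choose $\gamma'>0$ with $(1-\gamma')^3>1-\gamma$, and apply Lemma 3 with $\gamma'$. Fix $s\in(0,\gamma')$ and then $\varepsilon>0$ so small that

$$
\varepsilon^s+(e^{-\Xi}+\varepsilon)^{1-s}\le e^{-(1-\gamma')\Xi}.
\tag{11}
$$

By Theorem 2, there are $k$ and $m_0$ such that, for all $m\ge m_0$, replacing $\mathcal L_\kappa$ by $\mathcal S_{k,m}$ changes both error probabilities of the elementary test by at most $\varepsilon$.

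Repeat the simulated test independently $r$ times, where

$$
r=\left\lfloor\frac{1-\gamma'}{E_*}\sqrt{\frac{\sigma L}{c_W}}\right\rfloor,
\qquad m=\left\lfloor\frac{L}{rk}\right\rfloor.
$$

Unused modes carry vacuum. As $\sigma L\to\infty$, both $r$ and $m$ diverge, uniformly in $\sigma\le1$.

If $\delta_x>0$, additivity and (10) bound Willie's cost by

$$
\frac{c_WE_*^2\delta_xr^2}{L}(1+o(1))\le(1-\gamma')^2\sigma\delta_x(1+o(1)).
$$

This is eventually below $\sigma\delta_x$. If $\delta_0=0$, the idle input is vacuum and costs nothing.

Bob applies maximum likelihood to the $r$ binary outcomes. If $P_x$ is their law, (11) gives

$$
\alpha+\beta=\sum\min\{P_0,P_1\}\le\sum P_0^sP_1^{1-s}\le e^{-(1-\gamma')r\Xi}.
$$

The exponent is at least $(1-\gamma')^3\Gamma\sqrt{\sigma L/c_W}-O(1)$, which suffices for large $\sigma L$. ∎

**Corollary 1 (Exact first-order latency).** *For fixed $\delta_0\ge0$ and $\delta_1>0$, (1) holds as $\epsilon\downarrow0$.*

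*Proof.* Lemma 1, (3), and (9) show that every feasible length satisfies $\log(1/\epsilon)\le\Gamma\sqrt{L/c_W}+O(1)$. Theorem 3 with $\sigma=1$ gives the matching upper bound. ∎

**Remark 1 (Sharpness without covertness).** For $\sigma=1$, these codes have $E_x\le\sqrt{\delta_xL/c_W}$. Hence $\mu$ cannot be replaced by a smaller constant in (6). In particular, with unlimited modes and entanglement, the least error for one bit sent with at most $E$ mean photons per message is $\exp[-(4\mu+o(1))E]$ as $E\to\infty$.

## V. End-to-End Transmission Under Block Deadlines

The $\sqrt n/\log n$ converse of [1] assumes Gaussian modulation and independent, identical block decisions. For streams carrying one unrestricted bit per block, Theorem 1 allows arbitrary quantum processing across blocks.

A *causal block code* uses $N$ equal blocks within $n$ channel uses. Alice learns $x_i\in\{0,1\}$ at the start of block $i$, and Bob announces $\hat x_i$ at its end. Both may use quantum memory and prior entanglement, and there is no feedback. For each of the $2^N$ patterns, Willie's total relative entropy must be at most $\delta$.

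**Theorem 4 (One-bit-per-block payload).** *Fix $\delta>0$. Every sequence of causal block codes with vanishing maximal pattern error satisfies*

$$
N\le(1+o(1))\,8\mu\sqrt{\frac{\delta}{c_W}}\;\frac{\sqrt n}{\log n},
$$

*and some such sequence attains this bound to first order.*

*Proof.* Draw the bits independently and uniformly. By convexity and Lemma 1, the total mean energy is at most $E_{\rm tot}=ng^{-1}(\delta/n)$. Let $\epsilon_n$ be the maximal error and $G_i$ the event that the first $i$ decisions are correct. Then $\mathbb P(G_i)\ge1-\epsilon_n$.

Conditioned on $G_{i-1}$, the two memories are in a joint state independent of $x_i$. Block $i$ is then a one-block code. Let $\bar E_i$ be its conditional mean energy, averaged over $x_i$. Since $(\sqrt{E_0}+\sqrt{E_1})^2\le2(E_0+E_1)$, (9) bounds its conditional error below by $\frac14e^{-4\mu\bar E_i}$.

Energy is nonnegative, so $\sum_i\bar E_i\le E_{\rm tot}/(1-\epsilon_n)$. Summing over the position of the first error and applying Jensen's inequality gives

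$$
\epsilon_n\ge\frac{(1-\epsilon_n)N}{4}\exp\!\left[-\frac{4\mu E_{\rm tot}}{(1-\epsilon_n)N}\right].
$$

For $\epsilon_n\le1/5$, this implies $N\log N\le4\mu E_{\rm tot}/(1-\epsilon_n)$. The converse follows from (3).

For achievability, let $N$ be the integer part of $(1-\gamma)^2\,8\mu\sqrt{\delta n/c_W}/\log n$. In each block use an independent code from Theorem 3, with $L=\lfloor n/N\rfloor$, $\delta_0=\delta_1=\delta$, and $\sigma=1/N$. Here $\sigma L=\Theta(\log^2n)$, and every pattern costs at most $\delta$. Each block has error at most $n^{-1/[2(1-\gamma)]+o(1)}$, so the union bound vanishes. Finally, let $\gamma\downarrow0$ sufficiently slowly. ∎

## VI. Latency Without Entanglement

Let $L^*_{\rm U}$ be the latency when only classical randomness is shared, with arbitrary quantum inputs and receivers. Let $L^*_{\rm C}$ be the latency when the inputs, given that randomness, must also be mixtures of coherent states. Define

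$$
\xi(z)=\eta\big(\sqrt{z+1}-\sqrt z\big)^2,
\qquad
\Lambda=\frac{c_W\log^2(1/\epsilon)}{(\delta_0^{1/4}+\delta_1^{1/4})^4}.
$$

The function $\xi$ is the familiar coherent-state Chernoff exponent [16].

**Proposition 1 (Unassisted reference).** *Fix $\delta_0\ge0$ and $\delta_1>0$. As $\epsilon\downarrow0$,*

$$
L^*_{\rm U}\le L^*_{\rm C}\sim\Lambda/\xi(\bar n_0)^2.
$$

*If $\bar n_0\ge\eta$, then also $L^*_{\rm U}\ge(1-o(1))\,\Lambda/\xi(\bar n_0-\eta)^2$.*

*Proof sketch.* When $\bar n_0\ge\eta$, the channel acts as a heterodyne measurement followed by state preparation. A transport inequality couples the outcomes for the two messages at small mean-square distance. Appendix B gives the complete proof. ∎

For $\delta_0>0$ and $\bar n_0\ge\eta$, every limit point of $L^*_{\rm U}/L^*$ therefore lies between

$$
\left(1+\sqrt{\frac{\bar n_0-\eta}{\bar n_0+1-\eta}}\right)^4
\qquad\text{and}\qquad
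\frac{(\sqrt{\bar n_0+1}+\sqrt{\bar n_0})^4}{(\bar n_0+1-\eta)^2}.
$$

The lower bound exceeds one when $\bar n_0>\eta$. Both bounds tend to 16 as $\bar n_B\to\infty$.

## VII. Numerical Values

We evaluate the limits at the parameters of [1], namely $\eta=0.8$ and $\bar n_W=1$. Then $c_W=0.01$, $\bar n_0=0.25$, and $\mu=16/9$. The table lists $\lim_{\epsilon\downarrow0}\delta_1L/\log^2(1/\epsilon)$. Its entries are asymptotic coefficients, not finite-length estimates.

| Idle budget | Coherent states, $L=L^*_{\rm C}$ | Entanglement-assisted, $L=L^*$ |
|---|---|---|
| $\delta_0=0$ | 0.107 | 0.00958 |
| $\delta_0\downarrow0$, after $\epsilon\downarrow0$ | 0.107 | 0.00316 |
| $\delta_0=\delta_1$ | 0.00669 | 0.000198 |

## VIII. Conclusion

With a vacuum innocent input and no feedback, the $\log^2(1/\epsilon)$ latency law holds for every quantum strategy, and (1) gives its best constant. That constant is discontinuous at exact silence. In the optimal construction, a small idle budget pays for half of a squeezed pair. This fixed cost improves the detection of an arbitrarily large displacement.

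We have not determined the exact unassisted constant at finite noise, the constant for more than two messages, or the least entanglement needed to attain (1).

## Appendix A: Proof of Theorem 2

We construct a qubit link, combine $k$ such links, and then compute Willie's cost.

### A. One qubit through $m$ modes

Each party holds a register whose orthonormal basis consists of the finite words over $\{1,\dots,m\}$. On Bob's register, let $S_l|w\rangle=|lw\rangle$, so that $S_l^\dagger S_{l'}=\delta_{ll'}I$. Put

$$
\Psi_j=m^{-j/2}\sum_{|w|=j}|w\rangle|w\rangle,\qquad
\Theta=\frac1{\sqrt m}\sum_{j=1}^{m}\Psi_j,\qquad
\Theta'=\frac1{\sqrt m}\sum_{j=0}^{m-1}\Psi_j.
$$

These are unit vectors, and $\|\Theta-\Theta'\|^2=2/m$. The parties share $\Theta$.

Alice applies the following isometry to her qubit and her nonempty word:

$$
|0\rangle|w\rangle\mapsto|\mathrm{vac}\rangle|w\rangle,
\qquad
|1\rangle|lw\rangle\mapsto\hat a_l^\dagger|\mathrm{vac}\rangle|w\rangle.
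$$

The two basis inputs become

$$
\chi_0=|\mathrm{vac}\rangle\otimes\Theta,
\qquad
\chi_1=\frac1{\sqrt m}\sum_l\hat a_l^\dagger|\mathrm{vac}\rangle\otimes S_l\Theta'.
$$

In $S_l\Theta'$, Bob's word begins with $l$ and is one letter longer than Alice's. Hence $\Theta,S_1\Theta',\dots,S_m\Theta'$ are orthonormal. The channel from the qubit to the transmitted light is therefore

$$
\rho\mapsto\rho_{00}\,|\mathrm{vac}\rangle\langle\mathrm{vac}|+\rho_{11}\,\Pi_1/m,
\tag{12}
$$

where $\Pi_1$ projects onto the one-photon subspace.

Bob heterodynes all $m$ outputs. To compute his state, we may replace $\mathcal N_B$ by $\mathcal L_\kappa$. Represent heterodyne detection by the Segal–Bargmann isometry into $L^2(\mathsf G)$, where $\mathsf G=\mathcal{CN}(0,I_m)$. It sends $|\mathrm{vac}\rangle$ to the function $1$ and $\hat a_l^\dagger|\mathrm{vac}\rangle$ to $\bar y_l$. The outcome $y$ serves only as a control and is then discarded, so it may be kept coherent in a dilation.

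Let $S_y=\sum_l\bar y_lS_l/\|y\|$, which is an isometry. After loss and heterodyne detection, the basis inputs have become

$$
|0\rangle\mapsto\chi_0,\qquad
|1\rangle\mapsto\sqrt\kappa\,\frac{\|y\|}{\sqrt m}\,|\mathrm{vac}\rangle\otimes S_y\Theta'+\sqrt{1-\kappa}\,\chi_1.
$$

The optical factors now refer to the environment of $\mathcal L_\kappa$. Bob produces his output qubit with the isometry

$$
T_y=|1\rangle\otimes S_y^\dagger+|0\rangle\otimes(I-S_yS_y^\dagger).
$$

In both $\chi_0$ and $\chi_1$, the first letter of Bob's word is maximally mixed. Thus $\|S_y^\dagger\chi_x\|^2=1/m$, and

$$
\big\|T_y\chi_x-|0\rangle\chi_x\big\|^2=2/m.
$$

Moreover, $T_yS_y\Theta'=|1\rangle\Theta'$ and

$$
\mathbb E_{\mathsf G}\big(\|y\|/\sqrt m-1\big)^2\le\mathbb E_{\mathsf G}\big(\|y\|^2/m-1\big)^2=1/m.
$$

The dilation of the whole link is consequently within $O(m^{-1/2})$, in operator norm, of

$$
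|0\rangle\mapsto|0\rangle\chi_0,\qquad
|1\rangle\mapsto\sqrt\kappa\,|1\rangle\chi_0+\sqrt{1-\kappa}\,|0\rangle\chi_1.
$$

Since $\chi_0\perp\chi_1$, this is a dilation of $\mathcal L_\kappa$ on the span of $|0\rangle$ and $|1\rangle$. The link is therefore within $O(m^{-1/2})$ of that channel in diamond norm.

### B. From qubits to a mode

Alice mixes her input with $k-1$ vacuum modes in a balanced interferometer. To each output she applies

$$
\rho\mapsto P\rho P+\operatorname{Tr}[(I-P)\rho]\,|0\rangle\langle0|,
\qquad P=|0\rangle\langle0|+|1\rangle\langle1|.
$$

She sends the resulting qubits through $k$ independent links. Bob inverts the interferometer and keeps the first mode. This defines $\mathcal S_{k,m}$.

The probability that some port contains at least two photons is at most $\operatorname{Tr}[\rho\min\{1,\hat n^2/k\}]$, which vanishes as $k\to\infty$. By the gentle measurement lemma, so does the trace-norm effect of the truncation. The links contribute a further error $O(km^{-1/2})$. Uniform loss commutes with the interferometer and preserves vacuum. This proves Property 1.

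By (12), the transmitted state is a mixture indexed by a random $z\in\{0,1\}^k$. Group $j$ is vacuum if $z_j=0$ and is $\Pi_1/m$ if $z_j=1$. Truncation cannot increase the mean photon number of a port, so $\mathbb Ez_j\le E/k$. This proves Property 2.

### C. Willie's cost

Write $\tau=\tau_{\bar n_W}$. Differentiating (2) in trace norm at $E=0$ gives

$$
\mathcal N_W(|1\rangle\langle1|)=\tau\left(1+\frac{a_W(\hat n-\bar n_W)}{\bar n_W(\bar n_W+1)}\right).
$$

Given $z$, Willie's state on group $j$ is therefore $\tau^{\otimes m}(1+z_jZ_j)$, where

$$
Z_j=\frac{a_W}{m\,\bar n_W(\bar n_W+1)}\sum_{l=1}^m(\hat n_{j,l}-\bar n_W).
$$

All these operators are diagonal in the Fock basis. Under the thermal law, the $Z_j$ are independent, with mean zero, variance $2c_W/m$, and fourth moment $O(m^{-2})$.

Willie's overall likelihood ratio is $1+\Delta$, where

$$
\Delta=\sum_{\emptyset\ne J\subseteq\{1,\dots,k\}}\mathbb E\Big[\prod_{j\in J}z_j\Big]\prod_{j\in J}Z_j.
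$$

Orthogonality of the products and Minkowski's inequality give

$$
\mathbb E_\tau\Delta=0,\qquad
\mathbb E_\tau\Delta^2\le\frac{2c_WE^2}{km}+O_k(m^{-2}),\qquad
\mathbb E_\tau|\Delta|^3=O_k(m^{-3/2}).
$$

For $u\ge-1$, we have $(1+u)\log(1+u)\le u+u^2/2+|u|^3/2$. Applying this to $\Delta$ and taking expectations proves (10). ∎

## Appendix B: Proof of Proposition 1

Consider two displaced copies of $\tau_z^{\otimes L}$ whose displacement vectors have squared distance $\eta u$. Let $\pi_z(u)$ be the minimum of $\alpha+\beta$ for distinguishing them. Passive unitary invariance makes $\pi_z$ independent of $L$ and of the direction. It is positive, and it is nonincreasing by data processing.

For integer $u$, an interferometer turns this test into $u$ copies of the test with $u=1$. The quantum Chernoff theorem [17], with the exponent evaluated in [16], gives

$$
\log\pi_z(u)=-\xi(z)\,u\,(1+o(1)),\qquad u\to\infty.
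\tag{13}
$$

Hence, for each $\gamma>0$, there is $c_\gamma>0$ such that

$$
\pi_z(u)\ge c_\gamma e^{-(1+\gamma)\xi(z)u}\qquad\text{for all }u\ge0.
\tag{14}
$$

Below, $H=(\sqrt{E_0}+\sqrt{E_1})^2$.

*Achievability.* Use the modulation of [1] with opposite signs. Share $S\sim\mathcal{CN}(0,I_L)$ and send the coherent amplitudes $(-1)^x\sqrt{E_x/L}\,S$, where $E_x=Lg^{-1}(\delta_x/L)$. By (2), the budgets are met exactly. For $\gamma\in(0,1)$,

$$
\alpha+\beta\le\pi_{\bar n_0}\big((1-\gamma)H\big)+\mathbb P\big(\|S\|^2<(1-\gamma)L\big).
$$

The last term is $e^{-\Omega(L)}$, whereas $H=\Theta(\sqrt L)$. Equations (3) and (13) give the upper bound on $L^*_{\rm C}$.

*Converse for coherent-state mixtures.* Condition on the shared randomness. Bob's state is a mixture of copies of $\tau_{\bar n_0}^{\otimes L}$ displaced by $\sqrt\eta\,y_x$, with $\mathbb E\|y_x\|^2=E_x$. By Minkowski's inequality, any coupling satisfies $\mathbb E\|y_0-y_1\|^2\le H$. Linearity of the error probabilities, (14), and Jensen's inequality give, with $z=\bar n_0$,

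$$
\alpha+\beta\ge\mathbb E\,\pi_z(\|y_0-y_1\|^2)\ge c_\gamma e^{-(1+\gamma)\xi(z)H}.
\tag{15}
$$

The right side is convex in $(E_0,E_1)$, so the bound survives averaging over the shared randomness. Lemma 1 and (3), followed by $\gamma\downarrow0$, give the matching lower bound on $L^*_{\rm C}$.

*Converse for arbitrary unassisted inputs.* Suppose $\bar n_0\ge\eta$. Then $\mathcal N_B^{\otimes L}$ is a heterodyne measurement with outcome $y$, followed by preparation of $\tau_{\bar n_0-\eta}^{\otimes L}$ displaced by $\sqrt\eta\,y$. Indeed, these two Gaussian channels act identically on means and covariances.

Condition again on the shared randomness, and let $Q_x$ be the law of $y$. Its second moment is $E_x+L$. Lieb's Wehrl-entropy theorem [18] states that its differential entropy is at least $L\log(\pi e)$. With $\mathsf G=\mathcal{CN}(0,I_L)$, it follows that $D(Q_x\|\mathsf G)\le E_x$.

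For this normalization, Talagrand's inequality [19] reads $W_2(Q,\mathsf G)^2\le D(Q\|\mathsf G)$, where $W_2$ is the quadratic Wasserstein distance. The triangle inequality gives $W_2(Q_0,Q_1)^2\le H$. An optimal coupling then yields (15) with $z=\bar n_0-\eta$, and the argument concludes as before. ∎

## References

[1] Q. Qian and Y. Qian, "Covert block-activity information transmission over thermal-loss bosonic channels: Latency–payload limits and finite-key achievability," arXiv:2606.18666, 2026.

[2] B. A. Bash *et al.*, "Quantum-secure covert communication on bosonic channels," *Nat. Commun.*, vol. 6, 8626, 2015.

[3] M. S. Bullock, C. N. Gagatsos, S. Guha, and B. A. Bash, "Fundamental limits of quantum-secure covert communication over bosonic channels," arXiv:1907.04228.

[4] C. N. Gagatsos, M. S. Bullock, and B. A. Bash, "Covert capacity of bosonic channels," arXiv:2002.06733.

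[5] R. Nair and M. Gu, "Fundamental limits of quantum illumination," *Optica*, vol. 7, 2020, arXiv:2002.12252.

[6] A. Pannu, A. S. Helmy, and H. El Gamal, "Quantum illumination with high-dimensional Bell states," arXiv:2407.08005.

[7] J. H. Shapiro, "Performance analysis for high-dimensional Bell-state quantum illumination," arXiv:2409.08574.

[8] H. Shi, B. Zhang, and Q. Zhuang, "Fulfilling entanglement's optimal advantage via converting correlation to coherence," arXiv:2207.06609.

[9] C. N. Gagatsos, B. A. Bash, S. Guha, and A. Datta, "Bounding the quantum limits of precision for phase estimation with loss and thermal noise," *Phys. Rev. A*, vol. 96, 062306, 2017.

[10] A. Moitra and M. Saks, "A polynomial time algorithm for lossy population recovery," in *Proc. FOCS*, 2013.

[11] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proc. COLT*, 2017.

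[12] D. Leung, B. Toner, and J. Watrous, "Coherent state exchange in multi-prover quantum interactive proof systems," *Chicago J. Theor. Comput. Sci.*, 2013.

[13] S. L. Braunstein and H. J. Kimble, "Dense coding for continuous variables," *Phys. Rev. A*, vol. 61, 042302, 2000.

[14] H. Shi and Q. Zhuang, "Overcoming the fundamental limit of quantum transduction via intraband entanglement," *Optica Quantum*, vol. 2, 2024.

[15] F. Caruso, V. Giovannetti, and A. S. Holevo, "One-mode bosonic Gaussian channels: A full weak-degradability classification," *New J. Phys.*, vol. 8, 310, 2006.

[16] S.-H. Tan *et al.*, "Quantum illumination with Gaussian states," *Phys. Rev. Lett.*, vol. 101, 253601, 2008.

[17] K. M. R. Audenaert *et al.*, *Phys. Rev. Lett.*, vol. 98, 160501, 2007; M. Nussbaum and A. Szkoła, *Ann. Statist.*, vol. 37, 2009. For bosonic Gaussian states, see M. Mosonyi, *J. Math. Phys.*, vol. 50, 032105, 2009.

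[18] E. H. Lieb, "Proof of an entropy conjecture of Wehrl," *Commun. Math. Phys.*, vol. 62, pp. 35–41, 1978.

[19] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, pp. 587–600, 1996.
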